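# Distributed Inference for the Extreme Value Index without a Second Order Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distributed Hill estimator of an extreme value index $\gamma>0$ averages $k$ local Hill estimators, each based on $d$ exceedance ratios among $m$ observations. Its asymptotic normality has so far been derived from a second order condition. We determine exactly when this condition can be dropped. For i.i.d. data with $kd\to\infty$ and $d/m\to0$, the estimator, centred at its mean, is asymptotically normal for every distribution in the max-domain of attraction if and only if $d=O(k)$. It is so with the oracle variance $\gamma^2/(kd)$ if and only if $d$ is bounded. For fixed $d$, the domain of attraction condition is also necessary. We find the exact order of the worst-case normal approximation error over neighbourhoods of the Pareto tail, and extend the upper bound to machines with different sizes and distributions. Finally, under the second order condition and the usual restriction on the bias, the estimator is asymptotically equivalent to the oracle Hill estimator if and only if $d\to\infty$.

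**Keywords:** Extreme value index, Distributed Hill estimator, Oracle property, Berry–Esseen bound

## 1 Introduction

When data are held by several machines and cannot be pooled, it is common to estimate the parameter on each machine and to average the results. Such a divide-and-conquer estimator has the oracle property if it has the same limit law as the estimator computed from the pooled data. In extreme value analysis this comparison has been made under a second order condition on the tail. That condition is hard to check, and rounding the data can destroy it. This paper asks what can be proved without it.

Let $F$ be a distribution function and let $U=(1/(1-F))^{\leftarrow}$, where $\leftarrow$ is the left-continuous inverse. For $\gamma>0$, $F$ lies in the max-domain of attraction $D(G_\gamma)$ exactly when

$$\lim_{t\to\infty}\frac{U(tx)}{U(t)}=x^\gamma,\qquad x>0. \tag{1.1}$$

Throughout, all observations are at least 1, so that their logarithms are defined. This is achieved by replacing $X$ with $\max(X,1)$, which leaves the tail unchanged.

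Suppose that $n=km$ i.i.d. observations from $F$ are divided equally among $k$ machines. Let $M_j^{(1)}\ge\dots\ge M_j^{(m)}$ be the order statistics on machine $j$. For $1\le d<m$, the local Hill (1975) estimators and the distributed Hill estimator are

$$\hat\gamma_j=\frac1d\sum_{i=1}^d\log\frac{M_j^{(i)}}{M_j^{(d+1)}},\qquad \hat\gamma_{DH}=\frac1k\sum_{j=1}^k\hat\gamma_j .$$

The oracle estimator $\hat\gamma_H$ is the Hill estimator of the pooled sample with $l=kd$ exceedance ratios.

Chen et al. (2022a) prove that $\hat\gamma_{DH}$ is asymptotically normal with variance $\gamma^2/(kd)$. They assume a second order condition with rate function $A$, together with $\sqrt{kd}A(m/d)=O(1)$ and $m/\log k\to\infty$. For fixed $d$, Qi (2010) studied the same statistic for block data. Daouia et al. (2024) allow weights and unequal sample sizes, and treat bounded and unbounded $d$ together. Chen et al. (2021) approximate the distributed tail empirical process, and Chen et al. (2022b) correct the bias. All these normal limits rest on a second order condition or a stronger one.

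For the oracle estimator some extra condition is unavoidable. It is not asymptotically normal over all of $D(G_\gamma)$, although certain least squares estimators are (Csörgő and Viharos, 1995, 1997). We show that averaging over machines removes this defect, and we find how many machines are needed. For $kd\to\infty$ and $d/m\to0$, the answer is as follows.

| Regime | Behaviour of $\hat\gamma_{DH}$, centred at its mean |
|---|---|
| $d$ bounded | asymptotically normal with variance $\gamma^2/(kd)$ for every $F\in D(G_\gamma)$ |
| $d$ unbounded, $d=O(k)$ | asymptotically normal for every $F\in D(G_\gamma)$; the variance can be larger, but can be estimated |
| $d/k$ unbounded | for some $F\in D(G_\gamma)$, no deterministic normalization gives a normal limit |

The first two rows follow from a Berry–Esseen bound, for which we also prove a matching worst-case lower bound. For fixed $d$ we show that (1.1) cannot be weakened. The centring at the mean matters: the mean tends to $\gamma$, but (1.1) gives no rate for the bias.

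We also sharpen the oracle property in the second order setting. Chen et al. (2021, Corollary 2) obtain $\sqrt{kd}(\hat\gamma_{DH}-\hat\gamma_H)\xrightarrow{P}0$ when, among other conditions, $d\ge k^{1+\eta}$ for some $\eta>0$. Daouia et al. (2024) give conditions for such an equivalence with a fixed number of machines. We prove that, when $\sqrt{kd}A(m/d)$ has a finite limit, it holds if and only if $d\to\infty$. We give the corresponding criterion for unequal machines with comparable sample fractions.

Section 2 treats i.i.d. observations, and Section 3 allows the distribution to vary between machines. Section 4 gives an example with rounded data in which the distributed estimator converges faster than the oracle. Section 5 contains the proofs.

## 2 Main Results: IID Observations

Write $\mu=\mathbb E\hat\gamma_{DH}$ and $\sigma^2=\operatorname{Var}\hat\gamma_{DH}$. The mean $\mu$ does not depend on $k$. Sections 2.1 and 2.2 deal with identical machines, and Section 2.3 with machines of different sizes.

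### 2.1 Homogeneous case where $d$ is a fixed integer

For fixed $d$, asymptotic normality requires no more than consistency does.

**Theorem 2.1.** Let $F$ be any distribution function on $[1,\infty)$, let $\gamma>0$, and fix $d\ge1$. Let $k=k(m)\to\infty$ as $m\to\infty$ through all integers. The following are equivalent.

(a) $F\in D(G_\gamma)$.

(b) $\hat\gamma_{DH}\xrightarrow{P}\gamma$.

(c) $\sqrt{kd}(\hat\gamma_{DH}-b_m)\xrightarrow{d}N(0,\gamma^2)$ for some constants $b_m\to\gamma$.

In (c) one may take $b_m=\mu$.

**Remark 2.1.** For $F\in D(G_\gamma)$ and $\beta\in\mathbb R$, it follows that $\sqrt{kd}(\hat\gamma_{DH}-\gamma)\xrightarrow{d}N(\beta,\gamma^2)$ if and only if $\sqrt{kd}(\mu-\gamma)\to\beta$. The implication from (b) to (a) is a distributed counterpart of the converse theorem of Mason (1982) for the Hill estimator.

### 2.2 Homogeneous case where $d$ may vary with $n$

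Now $k$, $m$ and $d$ all depend on $n$, subject only to the following condition.

**Condition A.** $kd\to\infty$ and $d/m\to0$ as $n\to\infty$.

From the local estimates alone, the central machine can compute

$$\hat\sigma^2=\frac1{k(k-1)}\sum_{j=1}^k(\hat\gamma_j-\hat\gamma_{DH})^2 .$$

**Theorem 2.2.** Let $\gamma>0$ and suppose that **Condition A** holds.

(a) If $d$ is bounded, then for every $F\in D(G_\gamma)$,
$$\sqrt{kd}(\hat\gamma_{DH}-\mu)\xrightarrow{d}N(0,\gamma^2).$$
If $d$ is unbounded, there is an $F\in D(G_\gamma)$ for which this fails, whatever constants replace $\mu$.

(b) If $d=O(k)$, then for every $F\in D(G_\gamma)$ we have $\mu\to\gamma$ and
$$\frac{\hat\gamma_{DH}-\mu}{\sigma}\xrightarrow{d}N(0,1),\qquad \frac{\hat\sigma}{\sigma}\xrightarrow{P}1.$$
If $d/k$ is unbounded, there is an $F\in D(G_\gamma)$ for which no constants $a_n>0$ and $b_n$ give $(\hat\gamma_{DH}-b_n)/a_n\xrightarrow{d}N(0,1)$.

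For a finite sample version, we measure the error in (1.1) by

$$\varepsilon_F(t)=\sup_{x>1/t}\frac{|\log U(tx)-\log U(t)-\gamma\log x|}{\gamma\,\omega(\log x)},\qquad 
\omega(h)=\begin{cases}e^{h/8},&h\ge0,\\ e^{h^2},&h<0.\end{cases}$$

By Lemma 5.1, $\varepsilon_F(t)\to0$ if and only if $F\in D(G_\gamma)$. With $\Phi$ the standard normal distribution function, put

$$\Delta(F)=\sup_{x\in\mathbb R}\left|\mathbb P\left(\frac{\hat\gamma_{DH}-\mu}{\sigma}\le x\right)-\Phi(x)\right|.$$

**Theorem 2.3.** There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $\gamma>0$, $k\ge1$, $1\le d<m$ and $0\le\varepsilon\le\varepsilon_0$,

$$c\,\psi\le\sup\{\Delta(F):F\in D(G_\gamma),\ \varepsilon_F(m/d)\le\varepsilon\}\le C\,\psi,$$

where

$$\psi=\frac1{\sqrt{kd}}+\min\left\{1,\ \frac{\varepsilon\sqrt d}{\sqrt k},\ \frac{(\varepsilon\sqrt d)^3}{\sqrt k}\right\}.$$

For bounded $d$ the error is therefore $O(k^{-1/2})$, as for exact Pareto data, however slow the convergence in (1.1) may be. For a single sample, Bobbia et al. (2021) give a related bound in Wasserstein distance.

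To connect these results with the existing theory, we recall its assumption.

**Condition B.** There are $\rho\le0$ and a function $A(t)\to0$ of eventually constant sign, with $|A|$ regularly varying of index $\rho$, such that

$$\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\frac{x^\rho-1}{\rho},\qquad x>0.$$

For $\rho=0$ the last fraction is read as $\log x$.

**Corollary 2.1.** Under **Conditions A** and **B**, $\mu=\gamma+A(m/d)\{g(d,m,\rho)+o(1)\}$, where

$$g(d,m,\rho)=\frac{(m/d)^{-\rho}}{1-\rho}\,\frac{\Gamma(m+1)\Gamma(d+1-\rho)}{\Gamma(m+1-\rho)\Gamma(d+1)} .$$

If $\sqrt d\,A(m/d)=O(1)$, then $\sqrt{kd}(\hat\gamma_{DH}-\mu)\xrightarrow{d}N(0,\gamma^2)$. If $\sqrt{kd}\,A(m/d)=O(1)$, then also $\Delta(F)=O((kd)^{-1/2}+k^{-2})$.

When $\sqrt{kd}A(m/d)=O(1)$, we may replace $\mu$ by $\gamma+A(m/d)g(d,m,\rho)$ in the limit relation. This recovers the theorems of Chen et al. (2022a) for fixed and for intermediate $d$.

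### 2.3 Heterogeneous case and the oracle property

Let machine $j$ hold $m_j$ observations from $F$ and use $d_j$ exceedance ratios. Put $n=\sum_jm_j$ and $l=\sum_jd_j$, and let $\hat\gamma_H$ use $l$ exceedance ratios. With the variance-optimal weights of Daouia et al. (2024), define

$$\hat\gamma_{WH}=\sum_{j=1}^k\frac{d_j}{l}\hat\gamma_j .$$

For identical machines this is $\hat\gamma_{DH}$. The relevant condition on the design turns out to be

$$k+\sum_{j=1}^k\left|d_j-\frac{l\,m_j}{n}\right|=o(l). \tag{2.1}$$

**Theorem 2.4.** Suppose that **Condition B** holds, $l\to\infty$, $l/n\to0$ and $\sqrt lA(n/l)\to\lambda\in\mathbb R$. Suppose also that the ratios $\pi_j=lm_j/(nd_j)$ lie in a fixed interval $[1/K,K]$.

(a) $\sqrt l(\hat\gamma_{WH}-\hat\gamma_H)\xrightarrow{P}0$ if and only if (2.1) holds.

(b) $\sqrt l(\hat\gamma_{WH}-\gamma)$ converges to the oracle limit $N(\lambda/(1-\rho),\gamma^2)$ if and only if $\lambda\rho=0$ or (2.1) holds.

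(c) For identical machines and fixed $d$,
$$kd\operatorname{Var}(\hat\gamma_{DH}-\hat\gamma_H)\to2\gamma^2\,\frac{e^{-d}d^d}{d!}.$$

**Remark 2.2.** For identical machines, (2.1) means $d\to\infty$. The designs with $d\to\infty$ and $d=O(k)$ thus combine two properties. The estimator is equivalent to the oracle under the assumptions of Theorem 2.4, and it remains asymptotically normal for every $F\in D(G_\gamma)$. Designs with $d\ge k^{1+\eta}$ lack the second property.

## 3 Non Identically Distributed Case

Let all observations be independent. Machine $j$ holds $m_j$ observations from $F_j$ and uses $1\le d_j<m_j$ exceedance ratios. For deterministic weights $w_j\ge0$ with sum 1, put

$$\hat\gamma_w=\sum_jw_j\hat\gamma_j,\qquad s^2=\sum_j\frac{w_j^2}{d_j},\qquad \varepsilon_j=\varepsilon_{F_j}(m_j/d_j).$$

All $\varepsilon_j$ are defined with the same $\gamma>0$, and no other relation between the $F_j$ is assumed. In this section $\mu$, $\sigma^2$ and $\Delta$ refer to $\hat\gamma_w$.

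**Theorem 3.1.** There are absolute constants $C,\varepsilon_0>0$ such that, if $\max_j\varepsilon_j\le\varepsilon_0$, then

$$\Delta\le C\max_j\frac{w_j}{s}\left(\frac1{d_j}+\frac{\varepsilon_j}{\sqrt{d_j}}\right)+C\min\left\{\max_j\frac{w_j\varepsilon_j}{s},\ \sum_j\left(\frac{w_j\varepsilon_j}{s}\right)^3\right\} \tag{3.1}$$

and

$$\left|\frac\mu\gamma-1\right|\le C\sum_jw_j\varepsilon_j,\qquad \left|\frac{\sigma^2}{\gamma^2s^2}-1\right|\le C\max_j(\varepsilon_j+d_j\varepsilon_j^2). \tag{3.2}$$

Chen et al. (2022a) consider the following model, stated here in terms of the tail quantile functions $U_{k,j}$ of the machines.

**Condition C.** For some $F\in D(G_\gamma)$, $U_{k,j}(t)/U(t)\to c_{k,j}^\gamma$ as $t\to\infty$, uniformly in $k$ and $j$. The constants $c_{k,j}$ are bounded away from 0 and $\infty$.

To obtain a normal limit they add two second order conditions. With centring at the mean, neither is needed.

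**Corollary 3.1.** Suppose that **Condition C** holds, $k\to\infty$, $\min_jm_j\to\infty$, and the $d_j$ are uniformly bounded. Take $w_j=1/k$. Then $\mu\to\gamma$, $\Delta=O(k^{-1/2})$ and

$$k\Big(\sum_j1/d_j\Big)^{-1/2}(\hat\gamma_w-\mu)\xrightarrow{d}N(0,\gamma^2).$$

The variance involves the harmonic mean of the $d_j$, in agreement with the correction made by Daouia et al. (2024).

## 4 An Example with Rounded Data

Let $X=\lfloor Z+1/2\rfloor$, where $\mathbb P(Z>z)=1/z$ for $z\ge1$. Then $F\in D(G_1)$. **Condition B** fails, because the jumps of $\log U$ near $t$ have the same order $1/t$ as the whole error in (1.1).

Matsui et al. (2013) show that rounding makes the Hill estimator oscillate. Averaging over subsamples is known to have a smoothing effect (Wager, 2014). Here it improves the rate of convergence.

**Proposition 4.1.** Let $d=4$, let $m\to\infty$ with $m\equiv1\pmod4$, and let $k/m^2\to\infty$. Then

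$$m(\hat\gamma_H-1)\xrightarrow{P}1,\qquad\text{whereas}\qquad \hat\gamma_{DH}-1=O_P(k^{-1/2}+m^{-2}).$$

If in addition $k=o(m^4)$, then $\sqrt{kd}(\hat\gamma_{DH}-1)\xrightarrow{d}N(0,1)$.

For $k=m^4$, the distributed estimator has error $O_P(n^{-2/5})$. The oracle with the same number of exceedance ratios has error of exact order $n^{-1/5}$. The proposition makes no claim about other estimators based on the pooled sample.

## 5 Proofs

### 5.1 Preliminary

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $d_K$ for the Kolmogorov distance and $\mathcal N$ for a standard normal variable independent of the data.

We use three classical inequalities for independent centred variables $W_1,\dots,W_q$ whose sum $S$ has variance $V$ (see Petrov, 1995):

- Berry–Esseen: $d_K(S,\sqrt V\mathcal N)\le CV^{-3/2}\sum_i\mathbb E|W_i|^3$.
- Marcinkiewicz–Zygmund: $\mathbb E|S|^3\le Cq^{1/2}\sum_i\mathbb E|W_i|^3$.
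- von Bahr–Esseen, which needs no second moments: $\mathbb E|S|^{3/2}\le2\sum_i\mathbb E|W_i|^{3/2}$.

For $y>0$ put

$$Q(y)=\gamma^{-1}\log U(e^y),\qquad r(y)=Q(y)-y.$$

The function $Q$ is nonnegative, nondecreasing and left-continuous, and every such function defines a distribution on $[1,\infty)$. We represent the observations as $\exp\{\gamma Q(Y_{ji})\}$, with $Y_{ji}$ i.i.d. standard exponential.

**Lemma 5.1.** (i) $F\in D(G_\gamma)$ if and only if $\varepsilon_F(t)\to0$.

(ii) Under **Condition B**, as $y\to\infty$,
$$\sup_{h>-y}\frac1{\omega(h)}\left|\frac{\gamma\{r(y+h)-r(y)\}}{A(e^y)}-\frac{e^{\rho h}-1}\rho\right|\to0.$$
In particular, $\varepsilon_F(t)=O(|A(t)|)$.

*Proof of Lemma 5.1.* (i) If $F\in D(G_\gamma)$, then $r(y+h)-r(y)\to0$ locally uniformly in $h$. Since $r$ is bounded on bounded sets, there is a constant $K_F$ with $|r(y+h)-r(y)|\le K_F(1+|h|)$ whenever $y,y+h>0$. Also $(1+|h|)/\omega(h)\to0$ as $|h|\to\infty$. Hence $\varepsilon_F(t)\to0$. The converse is immediate.

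(ii) Theorem B.2.18 of de Haan and Ferreira (2006) gives a function $A_0\sim A$ with the following property. For each $\delta>0$ there is a $y_*$ such that, for $y,y+h\ge y_*$,
$$\left|\frac{\gamma\{r(y+h)-r(y)\}}{A_0(e^y)}-\frac{e^{\rho h}-1}\rho\right|\le\delta e^{\rho h+|h|/8}.$$
The ratio $e^{\rho h+|h|/8}/\omega(h)$ is bounded. For $0<y+h<y_*$, the left side is $O(e^{(1-\rho)y})$, while $\omega(h)\ge e^{(y-y_*)^2}$. This proves the claim with $A_0$. We may replace $A_0$ by $A$ because $(e^{\rho h}-1)/(\rho\,\omega(h))$ is bounded. $\square$

Consider one machine. Let $T$ be the $(d+1)$th largest of its $m$ exponential variables, and let $H=T-\log(m/d)$. Then $e^{-T}$ has the Beta$(d+1,m-d)$ law. By Rényi (1953), the $d$ excesses over $T$, taken in random order, are i.i.d. standard exponential variables $Y_1,\dots,Y_d$ independent of $T$. Write $\bar Y$ for their mean. We have

$$\frac{\hat\gamma_j}\gamma=\frac1d\sum_{i=1}^d\xi_i,\qquad \xi_i=Q(T+Y_i)-Q(T).$$

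Given $T$, the $\xi_i$ are i.i.d. Their conditional mean is $b(T)$, where

$$b(y)=\mathbb E\,Q(y+Y_1)-Q(y).$$

Let $v$ be their conditional variance and $\kappa$ their conditional third absolute central moment. Put $B=b(T)-\mathbb Eb(T)$.

Centring the Hill estimator at a function of the random threshold is a classical device; see Csörgő and Mason (1985). Our results come from studying how the terms $B$ add up across machines.

**Lemma 5.2.** For $1\le d<m$ and $h\ge0$,

$$\mathbb P(H>h)\le e^{-d(e^{-h}-1+h)},\qquad \mathbb P(H\le-h)\le e^{-d(e^h-1-h)}. \tag{5.1}$$

Consequently $\mathbb E\omega(H)^6\le C$, $\mathbb P(|H|>1)\le2e^{-d/e}$ and $\mathbb EH^4\le C/d^2$. For each $\rho\le0$ there is a constant $C_\rho$ with $\mathbb E(e^{\rho H}-1)^2\le C_\rho/d$.

*Proof of Lemma 5.2.* For real $h>-\log(m/d)$, the number of exponentials above $\log(m/d)+h$ is binomial with mean $de^{-h}$. It exceeds $d$ exactly when $H>h$. Since $T>0$, Chernoff's bounds give (5.1).

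Both bounds in (5.1) are at most $\exp\{-d\min(h,h^2)/e\}$, which gives the statements on $\mathbb P(|H|>1)$ and $\mathbb EH^4$. The first bound is at most $e^{1-h}$ and the second decays doubly exponentially, which gives $\mathbb E\omega(H)^6\le C$. For the last statement, use $|e^{\rho H}-1|\le|\rho H|\max(1,e^{\rho H})$ and the Cauchy–Schwarz inequality. $\square$

**Lemma 5.3.** If $\varepsilon=\varepsilon_F(m/d)\le1$, then

$$\mathbb E(b(T)-1)^2\le C\varepsilon^2,\qquad \mathbb E(v-1)^2\le C\varepsilon^2,\qquad \mathbb E\kappa\le C,$$

$$\mathbb E|B|^3\le C\min\{\varepsilon^3,\ \varepsilon(\mathbb EB^2+1/d)\}. \tag{5.2}$$

Under **Condition B**, as $m/d\to\infty$ and uniformly in $d$,

$$\mathbb E\hat\gamma_j-\gamma=A(m/d)\left\{\frac{\mathbb Ee^{\rho H}}{1-\rho}+o(1)\right\},\qquad 
\operatorname{Var}(\hat\gamma_j-\gamma\bar Y)=A(m/d)^2\{O(1/d)+o(1)\}. \tag{5.3}$$

*Proof of Lemma 5.3.* For $y\ge0$ we have $\omega(h+y)\le\omega(h)e^{y/8}$. Therefore
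$$|\xi_1-Y_1|=|r(T+Y_1)-r(T)|\le2\varepsilon\,\omega(H)e^{Y_1/8}.$$
The conditional $L^3$ norm of $\xi_1-Y_1$ is thus at most $3\varepsilon\omega(H)$. It follows that
$$|b(T)-1|\le3\varepsilon\omega(H),\qquad |\sqrt v-1|\le3\varepsilon\omega(H),\qquad \kappa\le C\omega(H)^3 .$$
With Lemma 5.2, this gives the first three bounds and $|B|\le C\varepsilon\omega(H)$. Hence $\mathbb E|B|^3\le C\varepsilon^3$. Splitting at $|H|=1$ also gives
$$\mathbb E|B|^3\le C\varepsilon\,\mathbb EB^2+C\varepsilon^3\{\mathbb E\omega(H)^6\,\mathbb P(|H|>1)\}^{1/2}\le C\varepsilon(\mathbb EB^2+1/d).$$

Under **Condition B**, apply Lemma 5.1(ii) with $y=\log(m/d)$ at $h=H+Y_1$ and at $h=H$. Subtracting and integrating over $Y_1$ yields
$$\gamma\{b(T)-1\}=A(m/d)\left\{\frac{e^{\rho H}}{1-\rho}+o(1)\,\omega(H)\right\},$$
where the $o(1)$ term has a deterministic bound. Now (5.3) follows from Lemma 5.2 and from $\operatorname{Var}(\hat\gamma_j/\gamma-\bar Y)\le C\varepsilon^2/d+\mathbb EB^2$. $\square$

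In the setting of Section 3, attach the index $j$ to the quantities of machine $j$ and put

$$V=\sum_j\frac{w_j^2v_j}{d_j},\qquad \tau^2=\mathbb EV,\qquad B_w=\sum_jw_jB_j .$$

**Lemma 5.4.** If $\varepsilon_0$ is small enough and $\max_j\varepsilon_j\le\varepsilon_0$, then $|\tau^2/s^2-1|\le C\max_j\varepsilon_j\le1/2$ and

$$d_K\left(\frac{\hat\gamma_w-\mu}\gamma,\ \tau\mathcal N+B_w\right)\le C\max_j\frac{w_j}s\left(\frac1{d_j}+\frac{\varepsilon_j}{\sqrt{d_j}}\right). \tag{5.4}$$

Moreover, (3.1) and (3.2) hold.

*Proof of Lemma 5.4.* The conditional variance formula gives $\sigma^2/\gamma^2=\tau^2+\mathbb EB_w^2$. The bound on $\tau^2$ and (3.2) then follow from Lemma 5.3.

Write $(\hat\gamma_w-\mu)/\gamma=S+B_w$, where
$$S=\sum_j\frac{w_j}{d_j}\sum_{i=1}^{d_j}\{\xi_{ji}-b_j(T_j)\}.$$
Given $T_1,\dots,T_k$, the variable $B_w$ is constant and $S$ is a sum of independent centred terms with total variance $V$. The conditional Kolmogorov distance between $S$ and $\tau\mathcal N$ is at most
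$$\frac C{\tau^3}\sum_j\frac{w_j^3\kappa_j}{d_j^2}+C\left|\frac V{\tau^2}-1\right| .$$
If $V\ge\tau^2/2$, this follows from the Berry–Esseen inequality and a comparison of two centred normal laws. Otherwise the second term makes it trivial. By Lemma 5.3 and the independence of the machines,
$$\mathbb E\sum_j\frac{w_j^3\kappa_j}{d_j^2}\le Cs^2\max_j\frac{w_j}{d_j},\qquad 
\operatorname{Var}V\le C\sum_j\frac{w_j^4\varepsilon_j^2}{d_j^2}\le Cs^2\max_j\frac{w_j^2\varepsilon_j^2}{d_j}.$$
Taking expectations proves (5.4).

Next write $\tau\mathcal N$ as a sum of $q$ i.i.d. normal variables, apply the Berry–Esseen inequality to $\tau\mathcal N+B_w$, and let $q\to\infty$. This gives
$$d_K\big(\tau\mathcal N+B_w,\ (\sigma/\gamma)\mathcal N\big)\le C(\gamma/\sigma)^3\sum_jw_j^3\,\mathbb E|B_j|^3 .$$
By (5.2), the sum is at most $C\sum_j(w_j\varepsilon_j)^3$, and also at most $C(\mathbb EB_w^2+s^2)\max_jw_j\varepsilon_j$. Since $\sigma^2/\gamma^2\ge(\mathbb EB_w^2+s^2)/2$, combining this with (5.4) gives (3.1). $\square$

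For identical machines, $s=l^{-1/2}$ and the right side of (5.4) is $C\{l^{-1/2}+\varepsilon_F(m/d)/\sqrt k\}$.

The lower bounds use distributions for which $b$ is a step function. For $y>0$ put
$$q_y(z)=\min(z,y)+\mathbf 1\{z>y\}.$$
For $z\le y$ we have $\mathbb Eq_y(z+Y_1)-q_y(z)=(1-e^{z-y})+e^{z-y}=1$. For $z>y$ this difference is 0. Hence, for summable $\eta_\nu\ge0$,

$$Q(z)=z+\sum_\nu\eta_\nu q_{y_\nu}(z)\qquad\text{gives}\qquad b(z)=1+\sum_\nu\eta_\nu\mathbf 1\{z\le y_\nu\}. \tag{5.5}$$

For this $Q$ and $h\ge0$,
$$0\le r(z+h)-r(z)\le(1+h)\sum_{\nu:\,y_\nu\ge z}\eta_\nu .$$
Thus $F\in D(G_\gamma)$. Since $1+|h|\le4\omega(h)$, we also have $\varepsilon_F(t)\le4\sum_\nu\eta_\nu$ for all $t>1$.

### 5.2 Proofs for Section 2

*Proof of Theorem 2.1.* Lemmas 5.1 and 5.4 show that (a) implies (c) with $b_m=\mu$. Clearly (c) implies (b). Now assume (b).

We first show that $K=\sup_{y>0}\{Q(y+1)-Q(y)\}$ is finite. Otherwise $Q(y_\nu+1)-Q(y_\nu)\to\infty$ for some $y_\nu\to\infty$. Take $m=\lceil e^{y_\nu}\rceil$. With probability tending to $e^{-2}$, a given machine has one exponential above $y_\nu+1$ and all others below $y_\nu$. On this event $\hat\gamma_j\ge\gamma\{Q(y_\nu+1)-Q(y_\nu)\}/d$. The $\hat\gamma_j$ are nonnegative and $k\to\infty$, so $\hat\gamma_{DH}\xrightarrow{P}\infty$ along this sequence. This contradicts (b).

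It follows that $0\le\xi_1\le K(1+Y_1)$. Hence $\sigma^2=O(1/k)$, and (b) gives $\mu\to\gamma$.

Take any sequence $y_\nu\to\infty$. By Helly's theorem, along a subsequence $Q(y_\nu+h)-Q(y_\nu)$ converges to a nondecreasing function $Q_*(h)$ at all its continuity points. The function $Q_*$ grows at most linearly. Put
$$P(h)=\mathbb EQ_*(h+Y_1)=e^h\int_h^\infty Q_*(z)e^{-z}\,dz,\qquad b_*=P-Q_* .$$
Then $0\le b_*\le2K$ almost everywhere.

Fix $u>0$ and take $m=\lfloor ue^{y_\nu}\rfloor$. Then $T-y_\nu\xrightarrow{d}\log(u/\Lambda)$, where $\Lambda$ has the Gamma$(d+1,1)$ law. This limit has a density. Monotonicity, the extended continuous mapping theorem and the bound $\xi_1\le K(1+Y_1)$ therefore give
$$1=\lim\mu/\gamma=\mathbb E\,b_*(\log(u/\Lambda)).$$
Equivalently,
$$\int_0^\infty\{b_*(-\log x)-1\}\,x^de^{-ux}\,dx=0\qquad\text{for all }u>0.$$
By uniqueness of Laplace transforms, $b_*=1$ almost everywhere. Since $P$ is locally absolutely continuous and $P'=b_*$ almost everywhere, $P(h)-h$ is constant. So $Q_*(h)-h$ is constant almost everywhere, and then everywhere by monotonicity.

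In particular $Q_*$ is continuous, so the convergence holds at every $h$ and $Q_*(0)=0$. Every subsequential limit is thus $Q_*(h)=h$, which proves (1.1). $\square$

*Proof of Theorem 2.2.* *Sufficiency.* Let $F\in D(G_\gamma)$, so that $\varepsilon=\varepsilon_F(m/d)\to0$. By Lemma 5.4, $\mu\to\gamma$ and
$$\Delta(F)\le C\{l^{-1/2}+\varepsilon\sqrt{d/k}\},$$
which tends to 0 if $d=O(k)$. If $d$ is bounded, (3.2) also gives $l\sigma^2\to\gamma^2$.

If $d=O(k)$, then **Condition A** forces $k\to\infty$. The variables $W_j=(\hat\gamma_j-\mu)/(\sigma\sqrt k)$ are i.i.d. with mean 0 and variance 1. The Marcinkiewicz–Zygmund inequality, applied given $T$, yields $\mathbb E|\hat\gamma_j/\gamma-b(T)|^3\le Cd^{-3/2}$. Also $\operatorname{Var}(\hat\gamma_j/\gamma)\ge(\mathbb EB^2+1/d)/2$. Together with (5.2), these bounds give
$$\mathbb E|W_1|^3\le C(1+\varepsilon\sqrt d)=o(\sqrt k).$$
By the von Bahr–Esseen inequality,
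$$\mathbb E\Big|\frac1k\sum_j(W_j^2-1)\Big|^{3/2}\le Ck^{-1/2}\,\mathbb E|W_1|^3\to0 .$$
The mean $\bar W$ of the $W_j$ tends to 0 in probability. Hence $\hat\sigma^2/\sigma^2=(k-1)^{-1}\sum_j(W_j-\bar W)^2\xrightarrow{P}1$.

*Necessity.* For (a), pass to a subsequence on which $d\to\infty$, and set
$$\eta(n)=d^{-1/2},\qquad p(n)=1/2.$$
For (b), pass to a subsequence on which $d/k\to\infty$ and $k$ is either constant or tends to infinity, and set
$$\eta(n)=(k/d)^{1/4},\qquad p(n)=1/(2k).$$
In both cases $\eta(n)\to0$ and eventually $p(n)\ge1/(2d)$. Define $y(n)$ by $\mathbb P(T\le y(n))=p(n)$. By (5.1), $d\,\mathbb P(T\le y)\to0$ for each fixed $y$, so $y(n)\to\infty$.

We can therefore choose $n_1<n_2<\cdots$ inductively, with $\eta_\nu=\eta(n_\nu)$ and $y_\nu=y(n_\nu)$, such that $\eta_1\le1/2$ and, for $\nu\ge2$,
$$y_\nu\ge y_{\nu-1}+1,\qquad d(n_\nu)\,\mathbb P_{n_\nu}(T\le y_{\nu-1})\le\frac1\nu,\qquad \eta_\nu\le2^{-\nu}\min_{i<\nu}d(n_i)^{-1/2}.$$
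Let $F\in D(G_\gamma)$ be given by (5.5). At $n=n_\nu$, the steps of $b$ with index $i\ne\nu$ contribute to $\sqrt lB_w$ a centred variable with standard deviation at most
$$\sqrt d\,\Big\{\mathbb P(T\le y_{\nu-1})^{1/2}+\sum_{i>\nu}\eta_i\Big\}\le\nu^{-1/2}+2^{-\nu}.$$
By Lemma 5.4, $l\tau^2\to1$ and the right side of (5.4) tends to 0. So along $n_\nu$, the variable $\sqrt l(\hat\gamma_{DH}-\mu)/\gamma$ is at vanishing Kolmogorov distance from

$$\mathcal N+\eta\sqrt{d/k}\,(I-kp)+o_P(1), \tag{5.6}$$

where $I=\#\{j:T_j\le y_\nu\}$ is Binomial$(k,p)$ and independent of $\mathcal N$.

In case (a), the characteristic function of (5.6) at 1 has modulus
$$e^{-1/2}\cos^k\big(1/(2\sqrt k)\big)+o(1)\le e^{-5/8}+o(1).$$
A shift does not change this modulus, so no centring gives the limit $N(0,1)$.

In case (b), $\eta^2\sqrt{d/k}=1$. Multiplying (5.6) by $\eta$ gives $I-1/2+o_P(1)$. The law of $I$ is a fixed nondegenerate binomial law or tends to Poisson$(1/2)$. By the convergence of types theorem, no other normalization gives the limit $N(0,1)$. $\square$

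*Proof of Theorem 2.3.* *Upper bound.* By Lemma 5.4,
$$\Delta(F)\le C\Big[l^{-1/2}+\varepsilon k^{-1/2}+k^{-1/2}\min\{\varepsilon\sqrt d,(\varepsilon\sqrt d)^3\}\Big].$$
The middle term is at most the first if $\varepsilon\sqrt d\le1$, and at most the last otherwise. Also $\Delta(F)\le1$.

*Lower bound.* Let $\Delta^*$ denote the supremum in the theorem. Fix a smooth function $\phi\ge0$, not identically zero, with compact support in $(0,1)$. The function $f(x)=\int\sin(ux)\phi(u)\,du$ is odd and has an integrable derivative. For any variable $W$ and any centred normal variable $W'$, we have $\mathbb Ef(W')=0$, so integration by parts gives

$$d_K(W,W')\ge c\,|\mathbb Ef(W)|=c\left|\int_0^1\operatorname{Im}\mathbb Ee^{iuW}\,\phi(u)\,du\right|. \tag{5.7}$$

First take $Q(z)=z$. Then $l\hat\gamma_{DH}/\gamma$ has the Gamma$(l,1)$ law. For $0\le u\le1$, the characteristic function of $\sqrt l(\hat\gamma_{DH}/\gamma-1)$ has modulus at least $e^{-1/2}$. Its argument $l\{\arctan(u/\sqrt l)-u/\sqrt l\}$ lies between $-u^3/(3\sqrt l)$ and $-u^3/(6\sqrt l)$. By (5.7),

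$$\Delta^*\ge c\,l^{-1/2}. \tag{5.8}$$

Now let $\varepsilon>0$ and put
$$\eta=\min\{\varepsilon/4,\sqrt{k/d}\},\qquad a=\eta\sqrt{d/k},\qquad p=\tfrac14\min\{1,(ka^2)^{-1}\},\qquad \psi_1=\min\{a,ka^3\}.$$
Then $a\le1$, $kpa^2\le1/4$, $kpa^3=\psi_1/4$ and $\psi_1\ge(\psi-l^{-1/2})/64$.

Take $Q(z)=z+\eta q_y(z)$, where $\mathbb P(T\le y)=p$. Then $\varepsilon_F\le4\eta\le\varepsilon$. By (5.4) and (5.5), $\sqrt l(\hat\gamma_{DH}-\mu)/\gamma$ is within Kolmogorov distance $C(l^{-1/2}+\eta k^{-1/2})$ of
$$W=\tau\sqrt l\,\mathcal N+a(I-kp),$$
where $I$ is Binomial$(k,p)$ and $l\tau^2\le3/2$.

For $0\le x\le1$, write $e^{-ipx}(1-p+pe^{ix})=D(x)^{1/2}e^{-i\theta(x)}$ with $\theta(0)=0$. Direct calculation gives
$$D(x)=1-2p(1-p)(1-\cos x),\qquad \theta'(x)=\frac{p(1-p)(1-2p)(1-\cos x)}{D(x)}.$$
Thus $1-px^2\le D(x)\le1$ and $px^3/24\le\theta(x)\le px^3$. For $0\le u\le1$ we get $D(au)^{k/2}\ge1-kpa^2\ge3/4$ and $\psi_1u^3/96\le k\theta(au)\le1/4$. Therefore
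$$-\operatorname{Im}\mathbb Ee^{iuW}=e^{-l\tau^2u^2/2}D(au)^{k/2}\sin\{k\theta(au)\}\ge c\,\psi_1u^3 .$$
By (5.7), $\Delta^*\ge c\psi_1-C(l^{-1/2}+\eta k^{-1/2})$.

If $\eta\sqrt d\le1$, then $\eta k^{-1/2}\le l^{-1/2}$. Otherwise $\psi_1=a$ and $\eta k^{-1/2}=\psi_1d^{-1/2}\le\varepsilon_0\psi_1$. After decreasing $\varepsilon_0$ if necessary, we have $\Delta^*\ge c\psi_1-Cl^{-1/2}$ in both cases. Together with (5.8), this gives $\Delta^*\ge c\psi$. $\square$

*Proof of Corollary 2.1.* The Beta law of $e^{-T}$ gives $\mathbb Ee^{\rho H}/(1-\rho)=g(d,m,\rho)$, so the expansion of $\mu$ follows from (5.3).

If $\sqrt dA(m/d)=O(1)$, then (5.3) also gives $l\operatorname{Var}(\hat\gamma_{DH}-\gamma k^{-1}\sum_j\bar Y_j)\to0$. Here $k^{-1}\sum_j\bar Y_j$ is a mean of $l$ i.i.d. standard exponential variables, and the normal limit follows.

If $\sqrt lA(m/d)=O(1)$, then $\varepsilon_F(m/d)=O(l^{-1/2})$ by Lemma 5.1. Theorem 2.3 gives the bound on $\Delta(F)$. $\square$

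*Proof of Theorem 2.4.* Let $J$ be a random index, independent of the data, with $\mathbb P(J=j)=d_j/l$. Put $\zeta=\pi_Je^{H_J}$. Let $\bar Y_W=\sum_j(d_j/l)\bar Y_j$, and let $\bar Y_H$ be the mean excess of the $l$ largest exponentials over the $(l+1)$th largest in the pooled sample. Each of $\bar Y_W$ and $\bar Y_H$ is distributed as a mean of $l$ i.i.d. standard exponential variables.

*Step 1: expansions.* By regular variation, $A(m_j/d_j)=A(n/l)\{\pi_j^\rho+o(1)\}$ uniformly in $j$. By (5.3),
$$l\operatorname{Var}(\hat\gamma_{WH}-\gamma\bar Y_W)=lA(n/l)^2\{O(1/l)+o(1)\}\to0.$$
Lemma 5.2 shows that $\mathbb E\zeta^{2\rho}$ is bounded. Using the mean in (5.3), for the machines and for the pooled sample, we obtain

$$\sqrt l(\hat\gamma_{WH}-\gamma)=\gamma\sqrt l(\bar Y_W-1)+\frac{\lambda\,\mathbb E\zeta^\rho}{1-\rho}+o_{L^2}(1), \tag{5.9}$$

$$\sqrt l(\hat\gamma_H-\gamma)=\gamma\sqrt l(\bar Y_H-1)+\frac\lambda{1-\rho}+o_{L^2}(1). \tag{5.10}$$

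*Step 2: the bias.* The left side of (2.1), divided by $l$, equals $\mathbb E(1/d_J)+\mathbb E|\pi_J-1|$. So (2.1) says that $d_J\to\infty$ and $\pi_J\to1$ in probability. By Lemma 5.2 this implies $\zeta\xrightarrow{P}1$.

Conversely, suppose that $\zeta\xrightarrow{P}1$, and fix $L$. If $d_j\le L$ and $n$ is large, then
$$\mathbb P(\pi_je^{H_j}\le1/2)\ge(1-2Kd_j/m_j)^{m_j}\ge e^{-4KL}.$$
Hence $\mathbb P(d_J\le L)\to0$. It follows that $H_J\xrightarrow{P}0$ and $\pi_J\xrightarrow{P}1$, so (2.1) holds.

The Beta law gives $\mathbb Ee^{H_j}=1$, so $\mathbb E\zeta=\mathbb E\pi_J=1$. Consequently
$$\mathbb E\zeta^\rho-1=\mathbb E\{\zeta^\rho-1-\rho(\zeta-1)\}.$$
For $\rho<0$, the integrand is nonnegative and bounded away from 0 outside each neighbourhood of $\zeta=1$. Also $\zeta^\rho$ is uniformly integrable. Thus $\mathbb E\zeta^\rho\to1$ if and only if $\zeta\xrightarrow{P}1$, that is, if and only if (2.1) holds. Part (b) now follows from (5.9).

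*Step 3: an exact identity.* Let $N_j$ be the number of the $l$ largest exponentials that lie on machine $j$. We claim that

$$l\,\mathbb E(\bar Y_W-\bar Y_H)^2=\frac1l\sum_j\mathbb E|N_j-d_j|=:D_n. \tag{5.11}$$

Put $R_j(y)=\#\{i:Y_{ji}\ge y\}$ and $R=\sum_jR_j$. The usual counting process martingales
$$\mathcal M_j(y)=\int_0^yR_j(z)\,dz-\#\{i:Y_{ji}\le y\}$$
are square integrable and have no common jumps, and the $R_j$ are predictable. Since $R_j(y)\le d_j$ exactly when $y>T_j$, and likewise for the pooled sample,
$$l(\bar Y_W-1)=\sum_j\int_0^\infty\mathbf 1\{R_j\le d_j\}\,d\mathcal M_j,\qquad 
l(\bar Y_H-1)=\sum_j\int_0^\infty\mathbf 1\{R\le l\}\,d\mathcal M_j .$$
The second moment of the difference equals its expected quadratic variation. This is the expected number of observations that are among the top $d_j$ on their own machine or among the top $l$ overall, but not both. Machine $j$ has $|N_j-d_j|$ such observations, which proves (5.11).

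*Step 4: conclusion.* The count $N_j$ is hypergeometric, with mean $\pi_jd_j$ and variance at most $\pi_jd_j$. Since $D_n=\mathbb E|N_J/d_J-1|$,
$$\mathbb E|\pi_J-1|\le D_n\le\mathbb E|\pi_J-1|+\mathbb E\sqrt{K/d_J}.$$
If $d_j\le L$ and $n$ is large, then $\mathbb P(N_j=0)\ge(1-2m_j/n)^l\ge e^{-4KL}$. So $D_n\ge e^{-4KL}\,\mathbb P(d_J\le L)$. These bounds show that $D_n\to0$ if and only if (2.1) holds.

If (2.1) holds, Step 2 and (5.9)–(5.11) give $\sqrt l(\hat\gamma_{WH}-\hat\gamma_H)\to0$ in $L^2$. In all cases,
$$l\operatorname{Var}(\hat\gamma_{WH}-\hat\gamma_H)=\gamma^2D_n+o(1).$$
The leading terms in (5.9) and (5.10) are bounded in $L^4$, so $l(\hat\gamma_{WH}-\hat\gamma_H)^2$ is uniformly integrable. Convergence to 0 in probability therefore forces $D_n\to0$. This proves (a).

In (c), $N_1$ converges in law to a Poisson$(d)$ variable $N$ and has bounded second moments. Hence $D_n\to\mathbb E|N-d|/d=2e^{-d}d^d/d!$. $\square$

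### 5.3 Proofs for Section 3

*Proof of Theorem 3.1.* Both (3.1) and (3.2) were established in Lemma 5.4. $\square$

*Proof of Corollary 3.1.* The functions $e_{k,j}=\log U_{k,j}-\log U-\gamma\log c_{k,j}$ tend to 0 at infinity, uniformly in $k$ and $j$. They are also uniformly bounded on $(1,\infty)$, because all the quantile functions are monotone and at least 1. We have
$$\varepsilon_{F_j}(t)\le\varepsilon_F(t)+\sup_{x>1/t}\frac{|e_{k,j}(tx)-e_{k,j}(t)|}{\gamma\,\omega(\log x)} .$$
For $x\ge t^{-1/2}$ the numerator tends to 0 uniformly. For $x<t^{-1/2}$ the denominator tends to infinity uniformly. Hence $\max_j\varepsilon_j\to0$. Since $s=k^{-1}(\sum_j1/d_j)^{1/2}$ is of order $k^{-1/2}$, Theorem 3.1 gives all the assertions. $\square$

### 5.4 Proof for Section 4

*Proof of Proposition 4.1.* Put $\chi(x)=\lfloor x+1/2\rfloor-x$ and
$$\delta(x)=\log\frac{\lfloor x+1/2\rfloor}x=\frac{\chi(x)}x+O(x^{-2}),\qquad x\ge1.$$
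The function $\chi$ has a bounded primitive. Let $Z^{(i)}$ be the decreasing order statistics of the unrounded data on a machine. Then

$$\hat\gamma_j=\bar Y+\frac1d\sum_{i=1}^d\delta(Z^{(i)})-\delta(Z^{(d+1)}). \tag{5.12}$$

For $i\le5$, the density of $Z^{(i)}$ is $f_i(x)=c_ix^{-i-1}(1-1/x)^{m-i}$ with $c_i\le m^i$. For large $m$, the function $f_i(x)/x$ is unimodal, vanishes at 1 and at infinity, and has maximum $O(m^{-2})$. Integration by parts gives $\int\chi(x)f_i(x)x^{-1}\,dx=O(m^{-2})$. Also
$$\mathbb E(Z^{(i)})^{-2}=\frac{i(i+1)}{(m+1)(m+2)}.$$
Hence $\mu=1+O(m^{-2})$, and Theorem 2.2(a) gives both statements on $\hat\gamma_{DH}$.

For the oracle, use (5.12) for the pooled sample, with $l$ in place of $d$. Since $l/m^2\to\infty$, we have $\bar Y_H=1+o_P(1/m)$. By Lemma 5.2, the unrounded threshold is $z=m/4+o_P(1)$. The fractional part of $m/4$ is $1/4$, so $-\delta(z)=\{1+o_P(1)\}/m$.

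Given $z$, the middle term of (5.12) is a mean of $l$ i.i.d. variables bounded by $C/z$. Their expectation is $z\int_z^\infty\delta(x)x^{-2}\,dx=O(z^{-2})$, again by integration by parts. This term is therefore $o_P(1/m)$, and $m(\hat\gamma_H-1)\xrightarrow{P}1$. $\square$
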